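# Smoothing with a short memory: a quadratic law for bidirectional recurrent neural networks with noisy inputs

Claude

*Autonomous unpublished manuscript*

**Keywords:** State-space model; Bidirectional recurrent neural networks; Nonlinear smoothing; Memory complexity

## Abstract

We determine, up to logarithmic factors, how much memory a bidirectional recurrent neural network (BRNN) needs to smooth the observed signal of an $n$-dimensional nonlinear state-space model with $m$-dimensional observations. For every measurable drift and sensor satisfying a moment bound, one BRNN with $O(n^2/\varepsilon^2+m)$ hidden coordinates of logarithmic precision comes within $\varepsilon$ of the minimum time-averaged mean-squared error on all horizons. No stability, mixing or continuity is assumed, and the observations are unbounded. Conversely, for accuracies down to any inverse power of $n$, some models require $n^2/(\varepsilon^2\,\mathrm{polylog}\,n)$ bits from every smoother that makes any number of forward and backward passes. At fixed accuracy and with scalar observations, filtering needs only $O(n\log n)$ bits, so smoothing is quadratically more demanding. The quadratic upper bound extends to the state when the sensor is injective in each coordinate, as the cubic sensor is.

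## 1. Introduction

A bidirectional recurrent neural network (BRNN) combines a summary of the past with a summary of the future (Schuster & Paliwal, 1997), and so does a Bayesian smoother. Tao, Kang, Chen, and Yau (2026) turned this resemblance into a universal approximation theorem. Their result fixes the horizon $T$, assumes bounded observations, and builds the hidden state from a spanning family whose size is exponential in $T$. It leaves open how large the hidden state has to be when both the record and the state dimension are large.

We study this question for the state-space model (SSM)

$$x_t=f(x_{t-1})+w_t,\qquad y_t=h(x_t)+v_t, \tag{1}$$

with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$, and arbitrary Borel maps $f,h$. The noises are standard Gaussian and are independent of each other and of $x_0$. Other positive definite covariances reduce to this case by linear changes of coordinates.

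There are two familiar ways to avoid storing the whole record. One discretizes the filtering density, at a cost exponential in $n$. The other uses forgetting of the initial condition to discard distant observations (Cappé et al., 2005). Stability of this kind also underlies time-uniform approximation by recurrent filters (Bishop & Bonilla, 2023; Chen et al., 2023). However, a model of the form (1) may forget extremely slowly, or not at all.

We show that neither device is needed to estimate the signal $h(x_t)$. The observation noise itself limits the value of distant data. Our contributions are as follows.

- Every model (1) with bounded moments admits a BRNN smoother of width $O(n^2/\varepsilon^2+m)$ whose excess mean-squared error is at most $\varepsilon$ for every $T$ (Theorem 4.1). Quadratic width also suffices for the state under coordinatewise injective sensors (Theorem 4.2).
- Both exponents in $n^2/\varepsilon^2$ are optimal, even with arbitrary cells and arbitrarily many layers (Theorem 4.3). Filtering needs width only linear in $n$.
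- Some restriction on the estimated quantity is necessary: a general bounded function of the state can require $2^{cn}$ bits (Proposition 4.1).

These results concern recurrent memory. We do not bound the size of the feedforward readout, which may be exponential.

The closest precedent is due to Sharan et al. (2018). They showed that a window of length $(\log M)/\varepsilon$ suffices to *predict* any hidden Markov model with $M$ states, without mixing. Continuous states are treated in *Short-context prediction* (2026). The chain rule behind the result of Sharan et al. controls one-sided conditional laws, and gives no bound on two-sided ones. The identities of Guo et al. (2005) and Verdú (2010) control smoothing errors, but only after averaging over the noise level. Dytso et al. (2018) bound the sharpness of transitions in that level, Venkat et al. (2016) study finite lookahead, and Liu et al. (2026) bound local denoising errors by a conditional mutual information.

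Our upper bound holds at every noise level. It compares boundary information with bulk noise fluctuations, an idea from the Imry–Ma argument for disordered systems (Aizenman & Wehr, 1990; Dario et al., 2021). Our lower bound combines large-kernel polarization (Fazeli et al., 2021; Guruswami et al., 2020), random trellis codes (Forney, 1974), wiretap coding (Wyner, 1975), and a rectangle argument in the style of Babai et al. (1986). Communication arguments have also been applied to causal multilayer recurrent models (Zubić et al., 2026).

Section 2 defines the errors and the networks, and Section 3 constructs the estimators. Section 4 states the bounds, Section 5 treats the cubic sensor, and Section 6 concludes. The proofs are in the Appendix.

**Notations:** $|\cdot|$ is the Euclidean norm, $\|U\|_2=(\mathbb E U^2)^{1/2}$, and $U_\pm=\max(\pm U,0)$. We write $\operatorname{mmse}(X|Y)=\mathbb E|X-\mathbb E[X|Y]|^2$. Logarithms are natural unless marked. Entropy and mutual information in Appendix A.5 are in bits. Constants $c,C>0$ may change between occurrences.

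## 2. Preliminaries

### 2.1. Filtering and smoothing

Write $z_t=h(x_t)$. For estimates $\beta_t$ computed from $y_{1:T}$, define

$$\mathcal E_T=\frac1{mT}\sum_{t=1}^T\mathbb E\big|\beta_t-\mathbb E[z_t|y_{1:T}]\big|^2. \tag{2}$$

By orthogonality, this is the mean-squared error per coordinate minus its smallest possible value. For causal estimates, $\mathcal E_T^{\rm fil}$ is defined with $y_{1:t}$ in place of $y_{1:T}$.

**Assumption 2.1.** For some $P\ge1$ and all $t\ge1$,

$$\mathbb E|x_t|^2\le nP,\qquad \mathbb E|z_t|^4\le m^2P^2.$$

We put $\Gamma=n(8+\log P)$. For a given horizon, the proofs use the assumption only for $t\le T$. Polynomial growth of the moments therefore costs only powers of $\log T$.

### 2.2. Neural networks

We use the architecture of Tao et al. (2026, Definition 2.3), with the ReLU activation $\sigma$.

**Definition 2.1 (BRNN).** A BRNN of width $n_h$ has states $\overrightarrow s_t,\overleftarrow s_t\in\mathbb R^{n_h}$, with $\overrightarrow s_0=\overleftarrow s_{T+1}=0$ and

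$$\overrightarrow s_t=F(\overrightarrow s_{t-1},y_t),\qquad \overleftarrow s_t=G(\overleftarrow s_{t+1},y_t),\qquad \beta_t=\Psi(\overrightarrow s_t,\overleftarrow s_t).$$

Each of $F,G,\Psi$ has the form $u\mapsto V\sigma(Wu+b)$, with any number of inner units. An RNN has only the forward state. At finite precision, every state coordinate is rounded to a fixed finite grid after each step.

Our lower bounds apply to a much larger class.

**Definition 2.2 (Multipass smoother).** A multipass smoother has finitely many layers, each with a forward and a backward state. A state at time $t$ is an arbitrary Borel function of $t$, $y_t$, its predecessor in its own direction, and the lower-layer states at time $t$. The output is a Borel function of $t$, $y_t$, and all states at time $t$. Each state ranges over a finite set. The memory $B$ is the binary logarithm of the product of the sizes of these sets.

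At finite precision, this class includes stacked BRNNs, bidirectional LSTMs and GRUs, forward–backward smoothers, and iterated smoothers. The lower bounds extend to randomized methods by fixing the random seed.

## 3. RNN-based filter and BRNN-based smoother

### 3.1. Restarted estimators

Divide $\{1,\dots,T\}$ into consecutive blocks of length $K$, the last possibly shorter. On the first block, use the true model. On every later block $[a,b]$, use the *restarted model*, in which $x_a$ is drawn from the fixed density

$$p_*(x)\propto\exp\big(-|x|\sqrt{n/P}\big).$$

The *block smoother* is the posterior mean of $z_{a:b}$ given $y_{a:b}$ in this model. The *block filter* is the posterior mean of $z_t$ given $y_{a:t}$. The density $p_*$ need not be close to the true law of $x_a$.

### 3.2. Recurrent realization

Clip each observation coordinate to $[-R,R]$. The forward state holds the last $K$ clipped observations and a counter. The counter runs through $1,\dots,2K$ and then cycles through $K+1,\dots,2K$. The backward state holds the clipped $y_t,\dots,y_{t+K-1}$, padded by zeros, and the number $\min(K,T-t+1)$.

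Each updated coordinate is a continuous piecewise linear function of one variable. Both recursions are therefore exactly of the form in Definition 2.1, with width $mK+1$. Together the states determine the clipped observations of the current block, its length, the position of $t$ in it, and whether it is the first block. Nothing in the network depends on $T$.

## 4. Memory bounds for nonlinear smoothing

### 4.1. The value of side information in Gaussian noise

**Lemma 4.1.** Let $Y=X+Z\in\mathbb R^d$, where $Z$ is standard Gaussian and independent of $(X,S)$. Let $p_S$ be the density of $Y$ given $S$. For any other prior on $X$, possibly depending on $S$, let $q_S$ be the resulting density of $Y$ and $\widehat X$ the resulting posterior mean. Put

$$\iota=\log\frac{p_S(Y)}{q_S(Y)},\qquad I=\mathbb E\iota,\qquad \Delta=\mathbb E[X|Y,S]-\widehat X.$$

If $I<\infty$, then

$$\mathbb E|\Delta|^2\le\sqrt{2d\operatorname{Var}\iota}+2\sqrt{dI}+2I, \tag{3}$$

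$$\mathbb E|\Delta|^2\le d\,(5\sqrt I+3I). \tag{4}$$

The bound (3) grows like $\sqrt d$, although $d$ coordinates are being estimated. The next lemma bounds $\iota$ independently of the length of the block.

**Lemma 4.2.** Suppose Assumption 2.1 holds. Let $S$ be the observations outside a block $[a,b]$, and let $q$ be the density of $y_{a:b}$ used in Section 3.1. Then

$$\left\|\log\frac{p(y_{a:b}|S)}{q(y_{a:b})}\right\|_2\le\Gamma.$$

The proofs are in Appendices A.1 and A.2.

### 4.2. Upper bounds

**Theorem 4.1 (Universal memory bound).** Suppose Assumption 2.1 holds, and let $0<\varepsilon\le1$.

1. There is a BRNN of width at most $400\,\Gamma^2/\varepsilon^2+m+1$ with $\mathcal E_T\le\varepsilon$ for every $T$.
2. There is an RNN of width at most $Cm\Gamma/\varepsilon^2$ with $\mathcal E_T^{\rm fil}\le\varepsilon$ for every $T$.

In both cases $C\log(2mnP/\varepsilon)$ bits per coordinate suffice. The constant $C$ is absolute.

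For a linear sensor of full column rank, a left inverse turns these estimates into estimates of the state. The next result covers nonlinear sensors.

**Theorem 4.2 (State smoothing).** Suppose Assumption 2.1 holds with $m=n$ and $h(x)=(\chi(x_1),\dots,\chi(x_n))$, where $\chi:\mathbb R\to\mathbb R$ is continuous and injective. Suppose also that $\mathbb E x_{t,i}^4\le P^2$ for all $t,i$. For every $\varepsilon>0$, there is a BRNN of width at most $Cn^2$, with $C\log(2n)$ bits per coordinate, such that

$$\frac1{nT}\sum_{t=1}^T\mathbb E\big|\beta_t-\mathbb E[x_t|y_{1:T}]\big|^2\le\varepsilon\qquad\text{for every }T.$$

Here $C$ depends only on $\chi$, $P$ and $\varepsilon$.

The proofs are in Appendices A.3 and A.4.

### 4.3. Lower bounds

A *source of size $s$* is a machine that holds $s$ bits and reads $s$ fresh fair bits per step. Its output and next state are arbitrary functions of these bits and of time. We will simulate such sources by models (1) with $n=O(s)$.

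We first construct a signal of length $J$ whose total estimation error drops by nearly $\nu\sqrt J$ when a $\nu$-bit key is revealed. This almost attains (3), using a source of size only $O(\nu)$.

**Lemma 4.3.** There is an absolute constant $c_0>0$, and for each integer $j\ge0$ a constant $C_j\ge1$, with the following property. Let $N$ be a sufficiently large integer, depending on $j$, and let $r$ be an integer with $(\log N)^2\le r\le N$. Put $\nu=30N$ and $J=N^2r^j$. Some source of size $(6+j)\nu$, initialized with a uniform key $S\in\{0,1\}^\nu$, has an output $X\in[-2,2]^J$ such that

$$\operatorname{mmse}(X|Y)-\operatorname{mmse}(X|Y,S)\ge c_0J\,(C_jr\log N)^{-j/2}. \tag{5}$$

Here $Y=X+Z$, with independent standard Gaussian noise $Z$.

Next we split the key between two long messages. Let $\mathbb F$ be the field with $2^{17\nu}$ elements, and fix $V\subset\mathbb F$ with $2^{8\nu}$ elements. Draw $\xi\in\mathbb F$ uniformly and let $S$ be its first $\nu$ bits. Let $D$ be even, with $12\le D\le2^\nu$. Given $\xi$, draw $Q_1,Q_2$ independently and uniformly among the polynomials $Q$ of degree less than $D$ with $Q(\xi)\in V$. Let $Y$ be conditionally independent of $(\xi,Q_1,Q_2)$ given $S$.

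**Lemma 4.4.**

1. The key can be recovered from $(Q_1,Q_2)$ with error probability at most $2^{-\nu}$.
2. Partition the possible pairs $(Q_1,(Q_2,Y))$ into at most $2^B$ measurable product sets, where $B\le\nu(D-11)$. Let $\Pi$ label the set containing the pair. Then the law of $(S,Y,Q_2,\Pi)$ changes by at most $19\cdot2^{-\nu}$ in total variation if $Q_1,Q_2$ are replaced by uniform polynomials, independent of each other and of $(S,Y)$.

The optimal smoother can therefore recover the key and gain (5), while a smoother with little memory cannot.

**Theorem 4.3 (Optimality at every depth).** There are absolute constants $c,\varepsilon_0>0$ with the following property. Fix $\alpha>0$, let $n$ be sufficiently large, and let $n^{-\alpha}\le\varepsilon\le\varepsilon_0$. There are a model (1), satisfying Assumption 2.1 with $m=1$ and $P=17$, and a horizon $T$, such that every multipass smoother with $\mathcal E_T\le\varepsilon$ has memory

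$$B\ge\max\left\{cn^2,\ \frac{n^2}{\varepsilon^2(\log n)^{C(\alpha)}}\right\}.$$

At $\varepsilon=\varepsilon_0$, the worst-case memory for smoothing in this class thus lies between $cn^2$ and $Cn^2\log n$ bits. Filtering needs at most $Cn\log n$ bits.

**Proposition 4.1.** For every large $n$, there are a model with $m=1$ and $P=17$, a horizon $T$, and a function $\varphi:\mathbb R^n\to[-1,1]$ with the following property. Every multipass smoother that approximates $\mathbb E[\varphi(x_t)|y_{1:T}]$ with time-averaged mean-squared error at most $1/4$ has $B\ge2^{cn}$.

The proofs are in Appendices A.5–A.7.

**Remark 4.1.** For a hidden Markov model with $M$ states observed in Gaussian noise, restart from the uniform law. The proof of Lemma 4.2 then gives $\Gamma=2\log M+5$, so a two-sided window of length $O((\log M)^2/\varepsilon^2)$ always suffices. The sources used for Theorem 4.3 are hidden Markov models with $2^{O(n)}$ states. Up to logarithmic factors, the smoothing memory is therefore the square of the prediction window of Sharan et al. (2018).

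## 5. Example: the cubic sensor

Tao et al. (2026) experiment with the three-dimensional case of

$$x_{t+1}=(I+0.05A)x_t+0.05\cos x_t+w_t,\qquad y_t=x_t^3+v_t.$$

The functions act coordinatewise, $x_0$ is standard Gaussian, and both noise covariances are $I/2$. The matrix $A$ is tridiagonal, with diagonal entries $-1$ and off-diagonal entries $0.2$.

In every dimension, the absolute row sums of $I+0.05A$ are at most $0.97$. Minkowski's inequality then bounds $\mathbb E x_{t,i}^{12}$ uniformly in $t,i,n$. After rescaling, Theorem 4.2 applies with an absolute constant $P$. One BRNN of width $C(\varepsilon)n^2$ therefore smooths the state on all horizons.

The conclusion is unchanged if the cosine term is replaced by any Borel map whose coordinates are bounded by a fixed constant. This allows dense couplings, discontinuities and metastable regimes.

## 6. Conclusion

Gaussian observation noise makes it possible to smooth the observed signal of any SSM with bounded moments using memory of order $n^2/\varepsilon^2$, up to logarithms. In the worst case, additional passes cannot improve either exponent. Closing the logarithmic gap, finding the dependence on $\varepsilon$ in Theorem 4.2, and identifying the models that also admit a small readout remain open.

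## Appendix. Proofs of main results

### A.1. Proof of Lemma 4.1

Suppress the dependence on $S$, and let $\mathbb E_q$ denote expectation under the alternative prior. Differentiation under the integral gives

$$g_i:=-\partial_i\log q=\mathbb E_q[Z_i|Y],\qquad \kappa_i:=\frac{\partial_i^2q}{q}=\mathbb E_q[Z_i^2-1|Y].$$

Hence $\partial_ig_i=g_i^2-\kappa_i$ and $g_i^2\le\kappa_i+1$. Applying the first identity to $p$ as well gives

$$\Delta=g(Y)-\mathbb E[Z|Y,S]=\nabla_y\iota.$$

Let $\kappa$ be a sum of $k$ distinct $\kappa_i$. By Jensen's inequality and the chi-square moment generating function,

$$\log\mathbb E_q e^{\lambda\kappa}\le \frac{k\lambda^2}{1-2\lambda},\qquad 0<\lambda<\tfrac12.$$

The variational inequality for relative entropy, applied given $S$, yields $\mathbb E\kappa\le I/\lambda+k\lambda/(1-2\lambda)$. Optimizing over $\lambda$,

$$\mathbb E\kappa\le2\sqrt{kI}+2I. \tag{6}$$

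In particular, $g_i$ and $\Delta_i$ are square integrable, and $\partial_ig_i$ is integrable. Since $\mathbb E e^{-\iota}=1$, we also have

$$I=\mathbb E[\iota+e^{-\iota}-1]\ge\tfrac12\mathbb E\iota_-^2. \tag{7}$$

Now use Gaussian integration by parts in $Z_i$, conditionally on $X$, $S$ and the other noise coordinates. Applied to $g_i$ and to $Z_i\iota$, whose derivatives are integrable, it gives

$$\mathbb E[Z_ig_i]=\mathbb E[g_i^2-\kappa_i],\qquad \mathbb E[Z_i\Delta_i]=\mathbb E[\iota(Z_i^2-1)].$$

The second conditional identity may be integrated because $\iota_-Z_i^2$ is integrable by (7). As $\Delta_i$ and $g_i$ are functions of $(Y,S)$,

$$\mathbb E\Delta_i^2=\mathbb E[g_i(g_i-Z_i)]-\mathbb E[Z_i\Delta_i]=\mathbb E\kappa_i-\mathbb E[\iota(Z_i^2-1)]. \tag{8}$$

Sum (8) over $i$. Then (6) with $k=d$, the identity $\operatorname{Var}|Z|^2=2d$, and Cauchy–Schwarz prove (3).

For (4), use (6) with $k=1$, together with

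$$-\mathbb E[\iota(Z_i^2-1)]\le I+\mathbb E[\iota_-Z_i^2]\le I+\sqrt{6I}. \qquad\square$$

### A.2. Proof of Lemma 4.2

The unit ball of $\mathbb R^n$ has volume $\omega_n\le(2\pi e/n)^{n/2}$. The normalizing constant of $p_*$ is therefore

$$n!\,\omega_n(P/n)^{n/2}\le(2\pi eP)^{n/2}.$$

Let $\mathbb P$ be the law of all states and observations up to time $T$. Obtain $\mathbb P'$ by drawing $x_a$ (if $a>1$) and $x_{b+1}$ (if $b<T$) from $p_*$, independently of the past. Under $\mathbb P'$, the block $y_{a:b}$ has density $q$ and is independent of $S$.

The true transition density is at most $(2\pi)^{-n/2}$. So $\Lambda=\log(d\mathbb P/d\mathbb P')$ is bounded above by a sum of at most two terms of the form

$$\frac n2\log(eP)+|x_t|\sqrt{n/P}.$$

Consequently $\|\Lambda_+\|_2\le n(3+\log P)$.

Let $\Lambda_y$ and $\Lambda_S$ be the log-likelihood ratios of the marginals of $y_{1:T}$ and of $S$. The variable to be bounded is

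$$\iota=\Lambda_y-\Lambda_S=\Lambda+(\Lambda_y-\Lambda)+(-\Lambda_S).$$

Each of the variables $U=\Lambda_y-\Lambda$, $U=-\Lambda_S$ and $U=-\iota$ satisfies $\mathbb Ee^U\le1$. Hence $\mathbb P(U>u)\le e^{-u}$ and $\|U_+\|_2\le\sqrt2$. It follows that

$$\|\iota\|_2\le n(3+\log P)+3\sqrt2\le\Gamma. \qquad\square$$

### A.3. Proof of Theorem 4.1

**Step 1: the block smoother.** Apply (3) with $X=z_{a:b}$, $Y=y_{a:b}$, and $S$ the remaining observations. By Lemma 4.2, the total excess error on one block is at most $5\Gamma\sqrt{mK}$. If $T\le K$, the block smoother is exact. Otherwise there are at most $2T/K$ blocks. In either case,

$$\mathcal E_T\le\frac{10\Gamma}{\sqrt{mK}}. \tag{9}$$

The choice $K=\lceil400\Gamma^2/(m\varepsilon^2)\rceil$ makes this at most $\varepsilon/2$.

**Step 2: the block filter.** Apply (4) with $X=z_t$, $Y=y_t$ and $S=y_{1:t-1}$. The alternative prior is the law of $z_t$ given $y_{a:t-1}$ in the restarted model. Call the resulting divergence $I_t$.

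On the first block, $I_t=0$. On each of the at most $T/K$ other blocks, the chain rule and Lemma 4.2, with horizon $b$, give $\sum_{t=a}^bI_t\le\Gamma$. By concavity,

$$\mathcal E_T^{\rm fil}\le5\sqrt{\Gamma/K}+3\Gamma/K.$$

This is at most $\varepsilon/2$ for $K=\lceil256\Gamma/\varepsilon^2\rceil$.

**Step 3: finite precision.** Each estimator above is a function of some $Y=X+Z\in\mathbb R^d$, where $d\le mK$ and $\mathbb E|X|^4\le d^2P^2$. Its target is a function of $X$ with norm at most $\max(|X|,R_0)$, for a radius $R_0$ chosen below.

Project the estimator onto the ball of radius $R_0$. Then average it over each cube of side $\eta$ centered on $\eta\mathbb Z^d$. Evaluate the result at the clipped and rounded observation, with clipping level $R\ge R_0+R_1$.

The event $|X|>R_0$ contributes at most $4d^2P^2/R_0^2$ to the new squared error. Given $X$ with $|X|\le R_0$, projection does not increase the loss, and the loss is at most $4R_0^2$. Clipping then occurs with probability at most $d/R_1^2$.

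By Jensen's inequality, averaging over a cube is no worse than redrawing $Y$ uniformly in that cube. Such redrawing changes $\mathcal N(X,I)$ by at most $d\eta$ in total variation. Indeed, in one dimension the $L^1$ change is at most $\eta\int|\phi'|\le\eta$, where $\phi$ is the standard Gaussian density.

The squared error therefore increases by at most

$$\frac{4d^2P^2}{R_0^2}+4R_0^2\left(\frac d{R_1^2}+d\eta\right).$$

Choose successively integers $R_0$, $R_1$ and $1/\eta$, polynomial in $2mKP/\varepsilon$, to make this at most $\varepsilon/2$ for all $d\le mK$. Set $R=\max(R_0+R_1,2K)$.

Use the recursions of Section 3.2 with the grid $\eta\mathbb Z\cap[-R,R]$. Rounding changes neither the counters nor the observations already stored. The states take finitely many values, so a ReLU readout with one inner layer can interpolate the required outputs exactly. The width is $mK+1$, and the precision is as claimed. $\square$

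### A.4. Proof of Theorem 4.2

For $A>0$, choose a bounded continuous $\psi$ such that $\psi(\chi(u))$ equals $u$ clipped to $[-A,A]$. Then

$$\mathbb E|x_{t,i}-\psi(z_{t,i})|^2\le P^2/A^2.$$

It therefore suffices to approximate the conditional means of $\psi(z_{t,i})$ for a fixed bounded continuous $\psi$.

For a law $\mu$ on $\mathbb R$, let $\mu^y$ be the posterior after observing $y$ in standard Gaussian noise. Put

$$d_\psi(\mu,\mu')=\int\big|\mu^y(\psi)-\mu'^{\,y}(\psi)\big|^2(\mu*\phi)(y)\,dy.$$

We claim that for all $M,\eta>0$ there is $\delta>0$ such that

$$\int u^2d\mu\le M\ \text{ and }\ d_{\rm id}(\mu,\mu')\le\delta\quad\Longrightarrow\quad d_\psi(\mu,\mu')\le\eta. \tag{10}$$

Suppose not, and take counterexamples with $d_{\rm id}(\mu_k,\mu_k')\to0$. By tightness, we may assume $\mu_k\to\mu$ weakly. The densities $\mu_k*\phi$ converge pointwise and in $L^1$, and are uniformly bounded below on compact sets. The difference of the posterior means is the derivative of $\log[(\mu_k*\phi)/(\mu_k'*\phi)]$, so this derivative tends to zero in $L^2_{\rm loc}$. For all $y,u$, it follows that

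$$\frac{(\mu'_k*\phi)(y+u)}{(\mu'_k*\phi)(y)}\longrightarrow\frac{(\mu*\phi)(y+u)}{(\mu*\phi)(y)}.$$

Up to the common factor $e^{-uy-u^2/2}$, these ratios are the moment generating functions of $\mu_k'^{\,y}$ and $\mu^y$. Thus $\mu_k'^{\,y}\to\mu^y$ weakly for every $y$, and also $\mu_k^y\to\mu^y$. Bounded convergence gives $d_\psi(\mu_k,\mu'_k)\to0$, a contradiction.

From (10), for all $\mu,\mu'$,

$$d_\psi\le\eta+4\sup|\psi|^2\left(\frac{d_{\rm id}}\delta+\frac1M\int u^2d\mu\right). \tag{11}$$

Let $\mu$ be the law of $z_{t,i}$ given all observation coordinates except $y_{t,i}$. Let $\mu'$ be the corresponding law in the restarted model, given only the other coordinates of the block. Then $\mathbb Ed_\psi$ is the excess error of the block posterior mean of $\psi(z_{t,i})$.

Averaged over $t$ and $i$, the quantity $\mathbb Ed_{\rm id}$ obeys (9), and $\mathbb E\int u^2d\mu$ is at most $P$. In (11), choose first $\eta$, then $M$, and then $K=\lceil C\Gamma^2/n\rceil$. This gives any prescribed accuracy, with $C$ depending only on $\psi$, $P$ and that accuracy. Step 3 of Appendix A.3, with $R_0\ge\sqrt{nK}\sup|\psi|$, completes the construction. $\square$

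### A.5. Proof of Lemma 4.3

Consider a binary-input channel $W$ with uniform input $u$ and output $O$. Write $W(o)$ for the output density, and

$$i(u,o)=\log_2\frac{W(o|u)}{W(o)}$$

for the information density. The nonnegative variable $1-i(u,O)=-\log_2p(u|O)$ exceeds $t$ with probability at most $2^{1-t}$. Its second moment is therefore at most $9$.

For a pair of channels $W^\pm$ with mutual informations $I^\pm$, call $I^+-I^-$ the *gap*. We will turn a tiny gap into a large difference in the information about a key.

**Step 1: amplifying a gap.** Put $\tau=A\sqrt{r\log N}$ and $\theta=r/(8\tau)$, where $A=A(j)$ is large. For large $N$, we have $1\le\theta\le N$. We claim that if a pair has gap $\delta\in[N^{-j-1},r^{-1/2}]$, then some randomized encoding of one bit into $r$ channel inputs yields a pair with gap at least $\theta\delta$. The same encoding is used for both channels.

Send a uniform word $V\in\mathbb F_2^r$ through $r$ copies of either channel, and call the output $O$. The variable $\ell=-\log_2p(V|O)$ has mean $e^\pm=r(1-I^\pm)$. For $A$ large enough, Bernstein's inequality gives

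$$\mathbb P(|\ell-e^\pm|>\tau/2)\le N^{-2j-6}. \tag{12}$$

Let $G$ be a uniform invertible binary matrix, and put $U=GV$. The images of two distinct words agree in their first $k$ bits with probability at most $2^{-k}$. Given $(V,O)$, the posterior probability of the true $U_{\le k}$ thus has $G$-average at most $2^{-\ell}+2^{-k}$. By Jensen's inequality,

$$\mathbb E_G[k-H(U_{\le k}|O)]\le\mathbb E\log_2(1+2^{k-\ell}),$$

$$\mathbb E_GH(V|O,U_{\le k})\le\mathbb E\log_2(1+2^{\ell-k}).$$

Use the first bound for $W^+$ at $k_1=\max(0,\lfloor e^+-\tau\rfloor)$, and the second for $W^-$ at $k_2=\min(r,\lceil e^-+\tau\rceil)$. The respective left sides vanish if $k_1=0$ or $k_2=r$. Otherwise, (12) and Cauchy–Schwarz bound each by $2^{1-\tau/2}+4rN^{-j-3}$. We can therefore fix $G$ so that

$$k_1-H^+(U_{\le k_1}|O)+H^-(V|O,U_{\le k_2})\le r\delta/2. \tag{13}$$

The numbers

$$\delta_k=H^-(U_k|O,U_{<k})-H^+(U_k|O,U_{<k})$$

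sum to $r\delta$. By (13), those with $k_1<k\le k_2$ sum to at least $r\delta/2$. There are at most $r\delta+2\tau+2\le4\tau$ of them, so some $\delta_k\ge\theta\delta$.

Put the input bit in $U_k$, freeze $U_{<k}$, draw $U_{>k}$ uniformly, and send $G^{-1}U$. The gap of this encoding, averaged over the frozen values, is $\delta_k$. Some choice of those values proves the claim.

**Step 2: amplifying a change in signal strength.** Let $W_\gamma$ send a bit $u$ to $\sqrt\gamma(-1)^u$ plus standard Gaussian noise. We use the following identity of Guo et al. (2005): for a random vector $E$ of finite second moment,

$$\frac d{d\gamma}I(E;\sqrt\gamma E+Z)=\frac{\operatorname{mmse}(E|\sqrt\gamma E+Z)}{2\log2}. \tag{14}$$

In particular, the mutual information of $W_\gamma$ has derivative at least some $c_1>0$ on $[1,2]$. Put

$$\zeta=\frac{150}{c_1N\theta^j}\le1.$$

The pair $W^-=W_1$, $W^+=W_{1+\zeta}$ has gap at least $150/(N\theta^j)\ge N^{-j-1}$.

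Apply Step 1 repeatedly, $j$ times in all. If the gap has already reached $150/N$, use instead the encoding $u\mapsto(u,0,\dots,0)$, which preserves it. Otherwise Step 1 applies, since $150/N\le r^{-1/2}$. With fresh encoding randomness on each use, we obtain memoryless channels, again called $W^\pm$, with gap at least $150/N$. Each use takes $r^j$ time steps.

**Step 3: a trellis code.** Put $L=N^2$ and $\rho=I^-$, so that $L(I^+-\rho)\ge5\nu$. Let $U_0$ consist of $2\nu$ fair bits. For $1\le k\le L$, let $U_k$ consist of $b_k=\lfloor\rho k\rfloor-\lfloor\rho(k-1)\rfloor$ fair bits. Define

$$s_0=F_0(S,U_0),\qquad s_k=F_k(s_{k-1},U_k),\qquad u_k=G_k(s_k).$$

Here $s_k\in\{0,1\}^{5\nu}$, $u_k\in\{0,1\}$, and all $F_k,G_k$ are independent uniform random functions. Send the $u_k$ through $W^+$ or $W^-$, with outputs $O_k$.

Averaged over the code, the $u_k$ are independent fair bits. By Kolmogorov's maximal inequality, with probability at least $1-9L/\nu^2=0.99$,

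$$\Big|\sum_{l\le k}i^\pm(u_l,O_l)-kI^\pm\Big|\le\nu\qquad\text{for all }k\le L. \tag{15}$$

Condition on the transmitted path and its channel outputs, and consider a second path, marked by primes. If the arguments of $F_k$ differ, then $s_k'=s_k$ with probability $2^{-5\nu}$. If $s'_k\ne s_k$, then $u'_k$ is a fresh fair bit, so $2^{i(u_k',O_k)}$ has conditional mean one.

*The key is decodable through $W^+$.* Accept a path if its accumulated information density is at least $kI^+-\nu$ at every step $k$. The true path is accepted on the event (15). By Markov's inequality, $k$ fresh bits pass the test at step $k$ with probability at most $2^{\nu-kI^+}$.

There are at most $2^{3\nu+\rho k}$ input prefixes through step $k$. The probability of accepting a path with a wrong key that first meets the true path at step $k$ is therefore at most

$$2^{3\nu+\rho k}\,2^{\nu-(k-1)I^+}\,2^{-5\nu}\le2^{1-\nu}.$$

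For paths that never meet it, the bound is $2^{4\nu-L(I^+-\rho)}\le2^{-\nu}$. For large $N$, the key is thus recovered with probability at least $0.98$. By Fano's inequality, the code average of $I^+(S;O)$ is at least $0.98\nu-1$.

*The key is hidden through $W^-$.* Put $q(o)=\prod_kW^-(o_k)$. The ratio $p(O|S)/q(O)$ is the average of $2^{\sum_ki^-(u'_k,O_k)}$ over a second path with the same key and independent bits $U'$. Let $\mathcal A\subset\{0,\dots,L\}$ be the set of steps where the two states agree. Averaging over the code, conditionally on the transmitted path and outputs, leaves

$$\mathbb E\,2^{\sum_{k\in\mathcal A,\ k\ge1}i^-(u_k,O_k)}. \tag{16}$$

The paths agree at step $0$ with probability at most $2^{1-2\nu}$. They rejoin at a later step with conditional probability $2^{-5\nu}$. They stay together at step $k$ with conditional probability at most $2^{-b_k}(1+2^{-5\nu})$. Staying together from step $a$ to step $b$ therefore has conditional probability at most $4\cdot2^{-\rho(b-a)}$.

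On the event (15), the information density accumulated on $[0,b]$ is at most $\rho b+\nu$. On $[a,b]$ with $a\ge1$, it is at most $\rho(b-a+1)+2\nu$. When (16) is expanded over the possible sets $\mathcal A$, each maximal interval of $\mathcal A$ thus contributes a factor of at most $8\cdot2^{-\nu}$. Hence (16) is at most

$$(1+8\cdot2^{-\nu})^{(L+1)^2}\le2.$$

By Markov's inequality, $p(O|S)/q(O)$ exceeds $2^{\nu/20}$ with probability at most $0.01+2^{1-\nu/20}$. Also, $q(O)/p(O)$ exceeds $2^{\nu/20}$ with probability at most $2^{-\nu/20}$. Finally, $p(O|S)/p(O)\le2^\nu$ always. The code average of $I^-(S;O)$ is therefore at most $0.12\nu$.

We can now fix a code with $I^+(S;O)-I^-(S;O)\ge\nu/2$.

**Step 4: the estimation gap.** The trellis and the $j$ encodings produce a vector $E\in\{\pm1\}^J$ whose joint law with $S$ does not depend on $\gamma$. Its source holds the trellis state and one $r$-bit word per level, so size $(6+j)\nu$ suffices.

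For $Y=\sqrt\gamma E+Z$, the quantity $I(S;Y)=I(E;Y)-I(E;Y|S)$ increases by at least $\nu/2$ between $\gamma=1$ and $\gamma=1+\zeta$. By (14), some $\gamma$ in this interval satisfies

$$\operatorname{mmse}(E|Y)-\operatorname{mmse}(E|Y,S)\ge\frac{\nu\log2}{\zeta}=c_0N^2\theta^j,$$

where $c_0=c_1(\log 2)/5$. Taking $X=\sqrt\gamma E$ proves (5) with $C_j=64A^2$. $\square$

### A.6. Proof of Lemma 4.4

For $\xi'\ne\xi$, both $Q_1(\xi')$ and $Q_2(\xi')$ lie in $V$ with probability $2^{-18\nu}$. A union bound proves part 1.

For part 2, let $\mu$ be the uniform law on polynomials of degree less than $D$, and let $\langle\cdot\rangle$ denote the average over $\mathbb F$. Given $\xi$, each $Q_i$ has $\mu$-density

$$u_Q(\xi)=2^{9\nu}\mathbf 1\{Q(\xi)\in V\}.$$

Under $\mu$, these variables have mean one and are $D$-wise independent as $\xi$ varies.

We use the following inequality of Bellare and Rompel (1994). If $D\ge4$ is even and $\Sigma$ is a sum of $D$-wise independent $[0,1]$-valued variables, then

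$$\mathbb P(|\Sigma-\mathbb E\Sigma|\ge t)\le8\left(\frac{D\,\mathbb E\Sigma+D^2}{t^2}\right)^{D/2}.$$

For a fixed $g:\mathbb F\to[0,1]$, apply it to $\Sigma=\sum_\xi g(\xi)\mathbf1\{Q(\xi)\in V\}$ with $t=2^{6\nu}$. Since $\mathbb E\Sigma\le2^{8\nu}$, we obtain

$$\mu\big\{Q:|\langle u_Qg\rangle-\langle g\rangle|>2^{-2\nu}\big\}\le\delta:=8\cdot2^{-\nu D}. \tag{17}$$

**Replacing $Q_1$.** Write the nonempty product sets as $\mathcal A_k\times\mathcal B_k$. Let $\bar u_k$ be the average of $u_Q$ over $Q\in\mathcal A_k$, and put $g_k=(1-\bar u_k)_+$. Applying (17) to the indicator of $\{\bar u_k<1\}$ and averaging over $\mathcal A_k$ gives

$$\langle g_k\rangle\le2^{-2\nu}+\frac\delta{\mu(\mathcal A_k)}. \tag{18}$$

Let $\mathbb P_0$ be the law in which $Q_1\sim\mu$ is independent of $(\xi,Q_2,Y)$. The true law of $(\xi,Q_2,Y,\Pi)$ has density $\bar u_\Pi(\xi)$ with respect to its law under $\mathbb P_0$. Their total variation distance is thus $\mathbb E_0g_\Pi(\xi)$.

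Since $S$ is uniform, the law of $Y$ given $S$ is at most $2^\nu$ times its marginal law. Therefore

$$\mathbb E_0g_\Pi(\xi)\le2^\nu\,\mathbb E_1\langle u_{Q_2}g_\Pi\rangle,$$

where under $\mathbb P_1$ the variables $Q_1\sim\mu$, $Q_2\sim\mu$ and $Y$ are independent.

By (17), outside a set of $Q_2$ of measure $2^B\delta$, we have $\langle u_{Q_2}g_k\rangle\le\langle g_k\rangle+2^{-2\nu}$ for all $k$. On that set, the left side is at most $2^{9\nu}$. Moreover, $\mathbb P_1(\Pi=k)\le\mu(\mathcal A_k)$. Combining these facts with (18),

$$\mathbb E_0g_\Pi(\xi)\le2^\nu\big[2^{1-2\nu}+2^B\delta(1+2^{9\nu})\big]\le18\cdot2^{-\nu}.$$

**Replacing $Q_2$.** By pairwise independence, the distance of the law of $(S,Q_2)$ from the product of uniform laws is at most

$$\sum_s\mathbb E_\mu\big|\langle(u_Q-1)\mathbf1_{\{S=s\}}\rangle\big|\le2^\nu\frac{\sqrt{2^{16\nu}2^{9\nu}}}{2^{17\nu}}\le2^{-\nu}.$$

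Generating $Y$ from $S$, drawing an independent $Q_1$, and computing $\Pi$ cannot increase this distance. Adding the two bounds proves part 2. $\square$

### A.7. Proofs of Theorem 4.3 and Proposition 4.1

By the Gilbert–Varshamov bound, there are $2^k$ words in $\{\pm4\}^{10k}$ with relative Hamming distance at least $1/4$. In standard Gaussian noise, nearest-neighbor decoding of this code fails with probability at most $2^ke^{-20k}\le e^{-10k}$. We call it the *reliable code*.

**Step 1: the source.** Take $j,N,r$ as in Lemma 4.3, and an even $D\in[J/\nu,J/\nu+2]$. For large $N$, we have $12\le D\le2^\nu$. The source draws $\xi$ and emits three segments:

1. the coefficients of $Q_1$, each in the reliable code;
2. the coefficients of $Q_2$, in the same way;
3. the signal $X$ of Lemma 4.3, with key $S$.

The total length is $T=340\nu D+J\le342J$.

To generate a polynomial, the source draws its coefficients from the highest degree down and keeps a running value by Horner's rule. It chooses the constant term so that $Q(\xi)$ is uniform in $V$. It stores only $\xi$, the running value and the current coefficient. Size $s=(60+j)\nu$ therefore suffices for all three segments.

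**Step 2: the excess error.** Observe this source in standard Gaussian noise, and let $Y$ be the third observed segment. Consider a multipass smoother with $B\le J/2\le\nu(D-11)$. We may clip its outputs to $[-4,4]$.

Fix the noise on the first two segments, and cut the record after the first segment. The left observations are a function of $Q_1$, and the right observations are a function of $(Q_2,Y)$. Let $\Pi$ list the forward and backward states that cross the cut, in all layers. It takes at most $2^B$ values.

Given a proposed value of $\Pi$, each side can compute all of its own states and check its outgoing states against the proposal. By induction on the layers, the proposal is correct exactly when both checks succeed. So the level sets of $\Pi$ are product sets, and the outputs to the right of the cut are functions of $(Q_2,Y,\Pi)$.

Apply Lemma 4.4(2), adjoining $X$ through its conditional law given $(S,Y)$. After the replacement of the polynomials, $(Q_2,\Pi)$ carries no information about $X$ beyond $Y$. The smoother's total squared error on the third segment is therefore at least

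$$\operatorname{mmse}(X|Y)-CJ2^{-\nu}.$$

This holds for each value of the fixed noise, and hence on average.

An unrestricted estimator can decode both polynomials and then recover $S$ by Lemma 4.4(1). The optimal error on that segment is thus at most $\operatorname{mmse}(X|Y,S)+CJ2^{-\nu}$. Excess errors on the other segments are nonnegative. By (5),

$$\mathcal E_T\ge\frac{c_0}{342}(C_jr\log N)^{-j/2}-C2^{-\nu}. \tag{19}$$

**Step 3: realization as a model (1).** The source state and a clock fit in $2s$ bits, since $T<2^s$. Let $n\ge21s$, and write $x=(x',x'')$ with $x'\in\mathbb R^{20s}$.

Decode $x'$ by the reliable code to obtain the source state and clock. Use the signs of the first $s$ coordinates of $x''$ as fresh bits. Let $h(x)$ be the resulting source output. Let $f(x)$ be the codeword of the next state and clock, followed by zeros. Choose $x_0$ to encode a reserved clock value whose successor is the initial configuration. For clock values beyond $T$, keep the state fixed and output zero.

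Then $|h|\le4$ and $\mathbb E|x_t|^2\le17n$ for every $t\ge1$. The model reproduces the source up to time $T$, except with probability at most $Te^{-20s}\le2^{-s}$. The average risk of a clipped estimator and the optimal average risk each change by at most $64\cdot2^{-s}$.

Set $\varepsilon_0=\min(1,c_0/400)$ and $N=\lfloor n/(630(60+j))\rfloor$. For large $n$, (19) shows that in this model

$$\mathcal E_T\le\varepsilon_0(C_jr\log N)^{-j/2}\quad\Longrightarrow\quad B>\tfrac12N^2r^j. \tag{20}$$

**Step 4: choice of parameters.** The case $j=0$ gives $B\ge cn^2$ for every $\varepsilon\le\varepsilon_0$. For the other bound, take

$$j=\lceil2\alpha\rceil+1,\qquad r=\left\lfloor\frac{(\varepsilon_0/\varepsilon)^{2/j}}{C_j\log N}\right\rfloor.$$

Then $r\le n^{2\alpha/j}\le N$ for large $n$. If $r\ge(\log N)^2$, then (20) gives

$$B>\tfrac12N^2(\varepsilon_0/\varepsilon)^2(2C_j\log N)^{-j}.$$

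Otherwise $1/\varepsilon$ is at most a power of $\log n$ depending only on $\alpha$, and the bound $cn^2$ already suffices. Choosing whichever model gives the larger bound proves Theorem 4.3. $\square$

**Proof of Proposition 4.1.** Take $\nu=\lfloor n/1260\rfloor$, $s=60\nu$ and $D=2^\nu$. Replace the third segment by zeros, for as long as the first two segments together. Let $\varphi(x)$ be the first bit of the decoded key, written as $\pm1$, when the decoded clock lies in the third segment. Let it be zero otherwise.

By the arguments of Steps 2 and 3, the optimal error per step on the third segment tends to zero as $n\to\infty$. Every multipass smoother with $B\le\nu(2^\nu-11)$ has error at least $1-o(1)$ per step there. Its time-averaged excess error is at least $1/2-o(1)>1/4$. $\square$
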